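# Tight Approximation Ratios for Unrelated-Machine Scheduling and Other Min–Max Problems with Submodular Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study scheduling problems whose objective is the makespan of the accepted jobs plus a nonnegative submodular penalty of the rejected jobs. For unrelated machines with release times, we give a polynomial-time algorithm with ratio $1/(1-W)=2.3102\ldots$, where $We^W=1$. This ratio is optimal, already for restricted assignment without release times. Any smaller constant requires exponentially many value queries and, under the Unique Games Conjecture, is NP-hard to achieve for explicitly given coverage penalties. This is one case of a general theorem. For every min–max problem closed under scaling and disjoint unions, a single formula gives the infimum of the ratios attainable with polynomially many value queries and unrestricted computation, and both lower bounds hold at that value. We also determine the value-oracle threshold of vector scheduling with release times, for a fixed dimension $d$ and a fixed number $\kappa$ of machine types. It is $2$ if the number of machines is part of the input, and $1/(1-(1-1/\nu)^\nu)$ with $\nu=\kappa d+1$ if that number is fixed. For nondecreasing penalties, the algorithms for unrelated machines and for vector scheduling can also be required to accept at least $k$ jobs.

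**Keywords:** unrelated-machine scheduling; submodular rejection penalty; vector scheduling; approximation algorithm; inapproximability

## 1. Introduction

A scheduler often has the option of turning a job down at a price. Bartal et al. [1] introduced this option for makespan minimization on identical machines, with a separate penalty for each job, and gave a polynomial-time approximation scheme (PTAS). Zhang et al. [2] and Zhang and Lu [3] added release times. For unrelated machines without release times, Lenstra et al. [4] gave a 2-approximation algorithm, and the rounding of Shmoys and Tardos [5] keeps this ratio when such linear penalties are present. Hoogeveen et al. [6] obtained the ratio $e/(e-1)$ for the preemptive version.

A function $\pi$ on the subsets of $J$ is *submodular* if $\pi(X)+\pi(Y)\ge\pi(X\cup Y)+\pi(X\cap Y)$ for all $X,Y\subseteq J$. With submodular penalties, Liu and Li obtained the ratio 2 on one machine with release times [7], and $2-1/m$ on $m$ identical machines without them [8]. Wang and Liu [9] and Zheng et al. [10] obtained the ratio 2 on identical machines with release times. Liu et al. [11] obtained $e/(e-1)$ for vector scheduling on one machine. Li et al. [12] gave a general method that turns LP-based algorithms for covering problems into algorithms for their versions with submodular penalties.

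These are all upper bounds, and they leave open how much a submodular penalty really costs. Wang and Liu [9] asked whether their ratio can be improved, whether a 2-approximation exists for vector jobs, and what happens if at least $k$ jobs must be accepted.

We consider the following problems. Let $J$ be a set of $n$ jobs, and let $\pi:2^J\to\mathbb Q_{\ge0}$ be a submodular function with $\pi(\emptyset)=0$, accessed through value queries. We choose a rejected set $R$, schedule $J\setminus R$, and minimize $C_{\max}+\pi(R)$.

* On *unrelated machines*, job $j$ has release time $r_{ij}$ and processing time $p_{ij}$ on machine $i$. Some pairs $(i,j)$ may be forbidden, provided that every job can run somewhere. *Restricted assignment* is the case in which $p_{ij}=p_j$ on all permitted machines.
* In *vector scheduling*, $p_{ij}$ is a $d$-dimensional vector. The precise model is given in Section 3.3.
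* In the *quota version*, at least $k$ jobs must be accepted. Whenever $k>0$, we assume that $\pi$ is nondecreasing.

Our main result is a formula for the best possible ratio of every min–max problem that is closed under scaling and disjoint unions. Suppose that each job of a set $B$ is accepted with probability at least $\theta$ by some random solution of makespan at most 1. Let $g(\theta)$ be the supremum of the makespan needed for all of $B$. Then the best ratio is
$$\rho=\frac1{1-a},\qquad\text{where } a=\min\Big\{a'\in[0,1]:\int_{a'}^1 g(\theta)\,d\theta\le1\Big\}.\tag{1}$$
Polynomially many queries suffice to approach $\rho$ (Theorem 1), and exponentially many are needed to beat it (Theorem 4). Under the Unique Games Conjecture, beating $\rho$ is NP-hard even for explicit coverage penalties (Theorem 5). We obtain the following thresholds.

| Problem with submodular penalties | Threshold | Polynomial-time algorithm | Lower bound |
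|---|---|---|---|
| Unrelated machines, with or without release times | $1/(1-W)=2.3102\ldots$ | Theorem 2 | oracle and Unique Games |
| One machine, vector jobs, $d$ in the input, no release times | $e/(e-1)$ | [11] | oracle and Unique Games |
| One machine, maximum flow time | no constant | none | oracle and Unique Games |
| Vector jobs with release times, $d,\kappa$ fixed, $m$ in the input | $2$ | Theorem 3, up to $\varepsilon$ | oracle |
| Vector jobs with release times, $d,\kappa,m$ fixed, $\nu=\kappa d+1$ | $1/(1-(1-1/\nu)^\nu)$ | Theorem 3, up to $\varepsilon$ | oracle |

Here $\kappa$ is the number of machine types. The first row shows that submodular penalties are strictly harder than linear ones on unrelated machines. Since Theorems 2 and 3 allow a quota, the last two rows answer the three questions of [9], up to $\varepsilon$ and in the value-oracle model.

The main difficulty is the lower bound, because the penalty has to defeat all rounding thresholds at once. We build it from nested sets of jobs, with weights that make every threshold equally bad.

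Several tools come from earlier work. Rounding at a uniformly random threshold is used in [6,11,12]. Our assignment rounding follows [4], and our treatment of large vectors follows Chekuri and Khanna [13] and Bonifaci and Wiese [14]. The functions that hide a set from value queries are those of Svitkina and Fleischer [15]. The Unique Games reduction adapts the subcube test of Bansal and Khot [16] and Svensson [17], and rests on a theorem of Mossel et al. [18]. Results that turn a rounding gap into a matching hardness bound are known for constraint satisfaction [19] and multiway partitioning [20]. To our knowledge, the characterization (1) is new.

Section 2 contains the definitions and three lemmas. Section 3 gives the algorithms, Section 4 proves that their ratios are tight, and Section 5 concludes.

## 2. Terminologies and Key Lemmas

A *system* is a pair $(J,C)$, where $C:2^J\to\mathbb Q_{\ge0}$ is nondecreasing and $C(\emptyset)=0$. We call $C(A)$ the makespan of $A$. The values of $C$ and $\pi$ have encoding length bounded by a known polynomial in the input length. We write $R^*$ for an optimal rejected set, $C^*=C(J\setminus R^*)$, and $Z^*=C^*+\pi(R^*)$.

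The *disjoint union* of systems $(J_1,C_1)$ and $(J_2,C_2)$ has the jobs of both, and makespan
$$C(A)=\max\{C_1(A\cap J_1),\,C_2(A\cap J_2)\}.$$
A class $\mathcal E$ of systems is *closed* if it is closed under disjoint unions and under multiplying $C$ by a positive rational. We also require that the union of $N$ copies of a fixed system can be written down in time polynomial in $N$, and that some $C$ in the class is not identically zero.

A set $B\subseteq J$ is *$(\theta,T)$-covered* if there is a random set $A\subseteq J$ such that $C(A)\le T$ always, and $\Pr[j\in A]\ge\theta$ for every $j\in B$. The *profile* of $\mathcal E$ is
$$g(\theta)=\sup\{C(B)/T:\ (J,C)\in\mathcal E,\ T\in\mathbb Q_{>0},\ B\text{ is }(\theta,T)\text{-covered}\},\qquad 0<\theta\le1.$$
It is nonincreasing and takes values in $[1,\infty]$. We define $a$ and $\rho=\rho(\mathcal E)\in[1,\infty]$ by (1). The minimum there exists by monotone convergence.

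For $x\in[0,1]^J$, let
$$R_\theta=\{j:x_j<\theta\},\qquad \Lambda(x)=\int_0^1\pi(R_\theta)\,d\theta,\qquad \Theta(x)=\{x_j:x_j>0\}\cup\{1\}.$$
The value $\Lambda(x)$ is the Lovász extension of $\pi$ at $\mathbf 1-x$. Thus $\Lambda$ is convex and piecewise linear, and $\Lambda(\mathbf 1_A)=\pi(J\setminus A)$. The greedy algorithm separates over its epigraph [21]. Consequently, the ellipsoid method minimizes $\Lambda$ plus a linear function in polynomial time over any rational polyhedron that is given explicitly, or over any 0/1 polytope that is given by a linear optimization oracle [22].

**Lemma 1.** *Let $x\in[0,1]^J$, $0\le a<1$ and $T\ge0$, and let $\Gamma$ be nonincreasing on $(a,1]$. Suppose that for each $\theta\in\Theta(x)$ with $\theta>a$ we have a solution with makespan at most $\Gamma(\theta)T$ and penalty at most $\pi(R_\theta)$. Then the best of these solutions costs at most*
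$$\frac1{1-a}\Big(T\int_a^1\Gamma(\theta)\,d\theta+\Lambda(x)\Big).$$

**Proof.** For $\theta\in(a,1]$, let $\theta'$ be the least element of $\Theta(x)$ with $\theta'\ge\theta$. Then $R_{\theta'}=R_\theta$ and $\Gamma(\theta')\le\Gamma(\theta)$. Hence the best solution costs at most $\Gamma(\theta)T+\pi(R_\theta)$. Average this bound over $(a,1]$ and use $\pi\ge0$. $\square$

Next, consider a set of *bins*. Bin $b$ has a dimension $D_b\ge1$, and job $j$ has size $q_{bj}\in\mathbb Q_{\ge0}^{D_b}$ in it. A *fractional assignment* is a vector $y\ge0$ with $y_j:=\sum_b y_{bj}\le1$ for all $j$.

**Lemma 2.** *Given a fractional assignment $y$, one can in polynomial time assign a set $A$ of jobs to bins, using only pairs with $y_{bj}>0$, so that:*

1. *$A$ contains every job with $y_j=1$, and $|A|\ge\sum_jy_j$;*
2. *after at most $D_b$ exceptional jobs are removed from bin $b$, its total size is at most $\sum_jy_{bj}q_{bj}$ in every coordinate.*

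**Proof.** Consider the polytope of fractional assignments $z$ whose support lies in that of $y$, which satisfy $z_j=1$ whenever $y_j=1$, and which satisfy $\sum_jz_{bj}q_{bj}\le\sum_jy_{bj}q_{bj}$ for all $b$. Let $z$ be a vertex that maximizes $\sum_jz_j$. Assign $j$ to $b$ if $z_{bj}=1$. Let $F$ be the set of jobs that have an entry in $(0,1)$.

Each $j\in F$ has a nonzero direction, supported on its positive entries, in which $z$ can move both ways without violating the constraint on $z_j$. Indeed, if $j$ has two positive entries, we can shift weight between them. If it has only one, then $z_j<1$ and that entry can be changed freely.

For $F'\subseteq F$, let $N(F')$ be the set of bins in which some job of $F'$ has a positive entry. If $|F'|>\sum_{b\in N(F')}D_b$, then a nonzero combination of the directions of $F'$ changes no bin load. This is impossible at a vertex. Hall's theorem therefore assigns every job of $F$ to a bin in its support, with at most $D_b$ such jobs in bin $b$. These are the exceptional jobs. All jobs with $z_j>0$ are now assigned, so $|A|\ge\sum_jz_j\ge\sum_jy_j$. $\square$

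Let $x$ be a fractional assignment with $\sum_jx_j\ge k$. For $0<\theta\le1$, define
$$x^\theta_{bj}=\begin{cases}x_{bj}/x_j,&x_j\ge\theta,\\ x_{bj},&x_j<\theta\text{ and }k>0,\\ 0,&x_j<\theta\text{ and }k=0.\end{cases}$$
Then $x^\theta\le x/\theta$. If Lemma 2 is applied to $x^\theta$, or to any fractional assignment with the same job totals, then
$$|A|\ge k\quad\text{and}\quad\pi(J\setminus A)\le\pi(R_\theta).\tag{2}$$
For $k=0$ this holds because $J\setminus A=R_\theta$. For $k>0$ we have $|A|\ge\sum_jx_j$ and $J\setminus A\subseteq R_\theta$, and $\pi$ is nondecreasing.

The lower bounds use the following identity, obtained by summation by parts. If $c_0=0$ and $w_l=c_l-c_{l-1}$, then
$$\sum_{l=1}^Lw_l(1-\theta_l)=c_L(1-\theta_{L+1})-\sum_{l=1}^Lc_l(\theta_l-\theta_{l+1}).\tag{3}$$

**Lemma 3.** *Let $\mathcal E$ be closed and let $1\le\gamma<\rho(\mathcal E)$. There are a system $(G,C)\in\mathcal E$, a rational probability distribution $\mu$ on the sets $\omega\subseteq G$ with $C(\omega)\le1$, sets $B_1\subseteq\dots\subseteq B_L\subseteq G$, and rationals $\theta_l\in(0,1)$ such that $\Pr_\mu[j\in\omega]\ge\theta_l$ for all $j\in B_l$, and*
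$$c_L>\gamma\Big(1+\sum_{l=1}^Lw_l(1-\theta_l)\Big),\tag{4}$$
*where $c_0=0$, $c_l=C(B_l)$ and $w_l=c_l-c_{l-1}$.*

**Proof.** Choose a rational $a'$ with $1-1/\gamma<a'<a$. Then $\int_{a'}^1g>1$. Take a lower Riemann sum of a truncation of the monotone function $g$. This gives rationals $1>\theta_1>\dots>\theta_{L+1}=a'$ and finite numbers $g_l<g(\theta_l)$ with $\sum_lg_l(\theta_l-\theta_{l+1})>1$.

For each $l\le L$, after scaling, some system in $\mathcal E$ has a $(\theta_l,1)$-covered set $B_l'$ of makespan at least $g_l$. The distribution that covers it can be taken rational, because it solves a rational linear system. Let $(G,C)$ be the disjoint union of these $L$ systems, let $\mu$ be the product distribution, and let $B_l=B_1'\cup\dots\cup B_l'$. Then $c_l\ge g_l$, and (3) gives
$$1+\sum_lw_l(1-\theta_l)<c_L(1-a')<c_L/\gamma.\qquad\square$$

## 3. Approximation Algorithms

### 3.1. Closed Classes

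**Theorem 1.** *Let $\mathcal E$ be closed with $\rho=\rho(\mathcal E)<\infty$, and fix $\varepsilon>0$. There is a deterministic $(1+\varepsilon)\rho$-approximation algorithm that makes polynomially many value queries. It runs in polynomial time if it is given subroutines that evaluate $C$ and that maximize a linear weight over $\{A:C(A)\le T\}$.*

**Proof.** By trying $0$ and polynomially many powers of $1+\varepsilon$, we may assume that $C^*\le T\le(1+\varepsilon)C^*$. Let $x$ minimize $\Lambda$ over $\operatorname{conv}\{\mathbf 1_A:C(A)\le T\}$. Then $\Lambda(x)\le\pi(R^*)$.

The set $J\setminus R_\theta$ is $(\theta,T)$-covered. For $\theta>a$ the value $g(\theta)$ is finite, so $C(J\setminus R_\theta)\le g(\theta)T$. (If $T=0$, apply the definition of $g$ with arbitrarily small positive $T$.) By Lemma 1, the best of the sets $R_\theta$ with $\theta\in\Theta(x)$ costs at most $\rho(T+\Lambda(x))\le(1+\varepsilon)\rho Z^*$. The two subroutines make no queries to $\pi$. $\square$

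### 3.2. Unrelated Machines

On unrelated machines those subroutines solve NP-hard problems. The assignment relaxation can replace them, and Section 4 shows that nothing is lost.

> **Algorithm 1**
>
> 1. For each $u\in\{0\}\cup\{r_{ij}+p_{ij}\}$, perform Steps 2 and 3 using only the permitted pairs with $r_{ij}+p_{ij}\le u$.
> 2. Minimize $T+\Lambda((x_j)_{j\in J})$ over numbers $T\ge u$ and fractional assignments $x$ of jobs to machines with $\sum_jx_j\ge k$ and $\sum_jp_{ij}x_{ij}\le T$ for all $i$. If this program is infeasible, skip $u$.
> 3. For each $\theta\in\Theta(x)$, apply Lemma 2 to $x^\theta$, with the machines as one-dimensional bins. On each machine, start the exceptional job, if any, at its release time. Process the other jobs consecutively from time $u$.
> 4. Return the cheapest schedule found.

Let $W=0.567143\ldots$ be the solution of $We^W=1$. Since $\ln(1/W)=W$, we have
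$$\int_W^1\Big(1+\frac1\theta\Big)d\theta=1.\tag{5}$$

**Theorem 2.** *Algorithm 1 is a polynomial-time $1/(1-W)$-approximation algorithm for unrelated machines with release times and submodular penalties. The same holds with a quota if $\pi$ is nondecreasing.*

**Proof.** The running time is polynomial by Section 2. Let $u$ be the largest value of $r_{ij}+p_{ij}$ among the pairs used by an optimal schedule, or $0$ if that schedule is empty. The optimal schedule is feasible in Step 2 with $T=C^*$. Hence the solution found for this $u$ satisfies $T+\Lambda(x)\le Z^*$.

In Step 3, the exceptional job of a machine finishes by time $u\le T$. The other jobs are released by time $u$, and their total length is at most $T/\theta$. So the makespan is at most $(1+1/\theta)T$. By (2), the quota is met and the penalty is at most $\pi(R_\theta)$. Lemma 1 with $a=W$ and equation (5) bound the cost by $(T+\Lambda(x))/(1-W)\le Z^*/(1-W)$. $\square$

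### 3.3. Vector Scheduling

Each machine now has $d$ resources that work independently. On machine $i$, job $j$ occupies resource $h$ for $p_{ijh}$ time units, not before time $r_{ij}$. When the jobs are processed in order of release, a set $S$ finishes on machine $i$ at time
$$C_i(S)=\max_{1\le h\le d}\ \max_{j\in S}\Big(r_{ij}+\sum_{j'\in S:\ r_{ij'}\ge r_{ij}}p_{ij'h}\Big).$$
The machines have $\kappa$ *types*, and $r_{ij}$ and $p_{ij}$ depend on $i$ only through its type. The case $d=\kappa=1$ is the problem of [9]. The case $\kappa=1$ with zero release times is the vector scheduling of [13], with rejection added.

Solutions of makespan zero use only jobs whose data are zero on some machine. The best such solution is found by submodular minimization if $k=0$, and by accepting all these jobs if $k>0$. So assume $C^*>0$.

Fix $\varepsilon>0$ with $1/\varepsilon$ an integer. Try polynomially many values to find $T$ with $C^*\le T\le(1+\varepsilon)C^*$, and scale the instance, including $\pi$, so that $T=1$. Discard the pairs with $r_{ij}+\|p_{ij}\|_\infty>1$.

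We turn release times into extra coordinates. For $1\le h\le d$ and $t\in\{0,\varepsilon,\dots,1-\varepsilon\}$, put
$$q_{ij}(h,t)=\begin{cases}p_{ijh},&r_{ij}\ge t,\\0,&r_{ij}<t,\end{cases}\qquad\bar q(h,t)=1-t.$$
These vectors have dimension $D=d/\varepsilon$. Write $q_i(S)=\sum_{j\in S}q_{ij}$.

**Lemma 4.** *If $C_i(S)\le1$, then $q_i(S)\le\bar q$. If $q_i(S)\le\bar q+\lambda\mathbf 1$ with $\lambda\ge0$, then $C_i(S)\le1+\lambda+\varepsilon$.*

**Proof.** For the first claim, fix $(h,t)$. If $S$ has a job released at or after $t$, the term of $C_i(S)$ for the earliest such job is at least $t+q_i(S)(h,t)$. Otherwise $q_i(S)(h,t)=0$. For the second claim, given $j\in S$, choose $t$ with $t\le r_{ij}\le t+\varepsilon$. The term of $j$ and $h$ is at most $t+\varepsilon+q_i(S)(h,t)$. $\square$

**Theorem 3.** *Fix $d$, $\kappa$ and $\varepsilon>0$. Vector scheduling with release times and submodular penalties has polynomial-time algorithms with the following ratios, where the implied constants are absolute:*

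1. *$2+O(\varepsilon)$, if $m$ is part of the input;*
2. *$1/(1-(1-1/\nu)^\nu)+O(\varepsilon)$ with $\nu=\kappa d+1$, if $m$ is fixed.*

*Both statements hold with a quota if $\pi$ is nondecreasing.*

**Proof.** Call a pair $(i,j)$ *large* if $\|p_{ij}\|_\infty>\varepsilon/D$, and *small* otherwise. A machine that finishes by time 1 has at most $Q=dD/\varepsilon$ large jobs.

*Part 1.* The *shape* of a large pair is $q_{ij}$ with each coordinate rounded down to a multiple of $\varepsilon/Q$. The number of shapes is constant. Guess the multiset of at most $Q$ shapes on each machine of an optimal schedule. Up to permutations of machines of the same type, there are $(m+1)^{O(1)}$ guesses.

Let $s_i$ be the sum of the shapes guessed for machine $i$. We give this machine the following bins.

* For each shape of multiplicity $n_b\ge1$, there is a one-dimensional bin of capacity $n_b$. It takes the large jobs of that shape, each with size 1.
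* There is one $D$-dimensional bin of capacity $\bar q-s_i$. It takes the small jobs, with sizes $q_{ij}$.

Minimize $\Lambda$ over the fractional assignments that respect these capacities and the quota. For the correct guess, Lemma 4 shows that the optimal schedule is feasible, so $\Lambda(x)\le\pi(R^*)$.

For each $\theta\in\Theta(x)$ with $\theta>1/2$, apply Lemma 2 to $x^\theta$. A one-dimensional bin receives at most $n_b/\theta<2n_b$ jobs besides its exceptional job, hence at most $2n_b$ jobs in total. The large jobs on machine $i$ therefore have total size at most $2s_i+2\varepsilon\mathbf 1$. The small jobs have total size at most $2(\bar q-s_i)+\varepsilon\mathbf 1$. The sum is at most $\bar q+(1+3\varepsilon)\mathbf 1$, so the makespan is at most $2+4\varepsilon$ by Lemma 4. By (2) and Lemma 1 with $a=1/2$, the best solution costs at most $(2+4\varepsilon)T+2\pi(R^*)$.

*Part 2.* Since $m$ is fixed, we can guess the exact set $S_i$ of large jobs on each machine. Fix these jobs there, with $x_j=1$. The remaining jobs may use only small pairs, and machine $i$ is a $D$-dimensional bin of capacity $\bar q-q_i(S_i)$. Minimize $\Lambda$ subject to these capacities and the quota. Again $\Lambda(x)\le\pi(R^*)$ for the correct guess.

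For a remaining job $j$, let $\bar x_{ij}$ be the average of $x_{i'j}$ over the machines $i'$ of the same type as $i$. Given $\theta\in\Theta(x)$, put
$$y_{ij}=x_{ij}+(1/x_j-1)\,\bar x_{ij}\quad\text{if }x_j\ge\theta,\qquad y_{ij}=x_{ij}^\theta\quad\text{otherwise.}$$
Then $y$ uses only small pairs and has the same job totals as $x^\theta$. In coordinate $(h,t)$, it exceeds the capacity of machine $i$ by at most
$$\varphi_{ih}(\theta)=\sum_{j:\ x_j\ge\theta}(1/x_j-1)\,\bar x_{ij}\,p_{ijh},$$
where the sum runs over the remaining jobs. By Lemmas 2 and 4, rounding $y$ gives makespan at most $1+\max_{i,h}\varphi_{ih}(\theta)+2\varepsilon$. This bound is nonincreasing in $\theta$.

There is one function $\varphi$ for each of the $\nu-1$ pairs of a type and a resource. The capacity constraints for $t=0$ give $\sum_j\bar x_{ij}p_{ijh}\le1$. For each such pair, let $\xi$ be a random variable that equals $x_j$ with probability $\bar x_{ij}p_{ijh}$, and equals 1 with the remaining probability. Then
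$$\varphi(\theta)=\mathbb E\big[(1/\xi-1)\mathbf 1\{\xi\ge\theta\}\big].$$
A maximum of expectations is at most the expectation of the maximum. It therefore suffices to bound the integral of $1+\max\varphi$ when all $\nu-1$ variables $\xi$ are constants.

Let $a=(1-1/\nu)^\nu$. Replace each $\xi<a$ by $a$, which changes nothing on $(a,1]$. Sort the values as $t_2\ge\dots\ge t_\nu$, and put $t_1=1$ and $t_{\nu+1}=a$. On $(t_{l+1},t_l]$ we have $1+\max\varphi=1/t_l$. By the inequality of arithmetic and geometric means,
$$\int_a^1(1+\max\varphi)\,d\theta=\sum_{l=1}^\nu\Big(1-\frac{t_{l+1}}{t_l}\Big)\le\nu\,(1-a^{1/\nu})=1.$$
By (2) and Lemma 1, the best solution costs at most $((1+2\varepsilon)T+\pi(R^*))/(1-a)$. $\square$

## 4. Tightness of the Ratios

All penalties in this section are nondecreasing, and there is no quota. A randomized $\gamma$-approximation algorithm must return a solution of cost at most $\gamma Z^*$ with probability at least $1/2$. We count the set that it returns as one of its queries.

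### 4.1. Value Queries

**Lemma 5.** *Let $(J,C)$ be a system and let $U_1\subseteq\dots\subseteq U_L\subseteq J$. Let $0=c_0\le c_1\le\dots\le c_L$ and $w_l=c_l-c_{l-1}$. Let $\theta_l\in[0,1]$ and $\varepsilon>0$, and let $\alpha,s$ be positive integers. Suppose that:*

1. *for every $l$, $|R\cap U_l|<\alpha$ implies $C(J\setminus R)\ge c_l$;*
2. *there is a random set $H\subseteq J$ whose intersections with the blocks of a fixed partition of $J$ are independent, each block having at most $s$ jobs;*
3. *$\Pr[j\in H]\le1-\theta_l$ for all $j\in U_l$, and $\Pr[C(J\setminus H)\le T]\ge0.9$.*

*Then no randomized algorithm with at most $\exp(2\varepsilon^2\alpha/s)/(10L)$ queries has a ratio below*
$$\frac{c_L}{T+\sum_lw_l(1-\theta_l+\varepsilon)}.$$

**Proof.** Put $\beta_l=(1-\theta_l+\varepsilon)\alpha$, and define
$$\pi_0(S)=\sum_l\frac{w_l}\alpha\min\{\alpha,|S\cap U_l|\},$$
$$\pi_H(S)=\sum_l\frac{w_l}\alpha\min\big\{\alpha,\ \min\{\beta_l,|S\cap U_l\cap H|\}+|(S\cap U_l)\setminus H|\big\}.$$
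Truncation preserves nondecreasing submodular functions, so both are valid penalties. Moreover, $\pi_H(H)\le\sum_lw_l(1-\theta_l+\varepsilon)$.

Under $\pi_0$, every solution $R$ costs at least $c_L$. To see this, let $l$ be the largest index with $|R\cap U_l|<\alpha$, or $0$ if there is none. The makespan is at least $c_l$, and the levels above $l$ contribute $c_L-c_l$ to the penalty.

Now fix $S$ and $l$, and fix $S'\subseteq S\cap U_l$ of size $\min\{\alpha,|S\cap U_l|\}$. If the $l$-th terms of $\pi_0(S)$ and $\pi_H(S)$ differ, then $\beta_l+|S'\setminus H|<|S'|$, that is, $|S'\cap H|>\beta_l$. The variable $|S'\cap H|$ has mean at most $\beta_l-\varepsilon\alpha$. It is a sum of independent terms whose squared ranges add up to at most $s\alpha$. By Hoeffding's inequality, it exceeds $\beta_l$ with probability at most $\exp(-2\varepsilon^2\alpha/s)$.

Run the algorithm on $\pi_0$. Its queries are independent of $H$. With probability at least $0.8$, all of them have the same value under $\pi_H$ and also $C(J\setminus H)\le T$. So there is a fixed $H$ with $C(J\setminus H)\le T$ such that the algorithm, run on $\pi_H$, pays at least $c_L$ with probability at least $0.8$. Rejecting $H$ costs at most the stated denominator. $\square$

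**Theorem 4.** *Let $\mathcal E$ be closed and let $1\le\gamma<\rho(\mathcal E)$. Every randomized $\gamma$-approximation algorithm for $\mathcal E$ with submodular penalties needs $2^{\Omega(n)}$ value queries for infinitely many $n$.*

**Proof.** Take the disjoint union of $N$ copies of the system of Lemma 3, so that $n=N|G|$. Let $U_l$ be the union of the copies of $B_l$. If fewer than $N$ jobs of $U_l$ are rejected, then some copy of $B_l$ is accepted entirely, and the makespan is at least $c_l$.

In each copy, independently, draw $\omega$ from $\mu$ and put $G\setminus\omega$ into $H$. Lemma 5 applies with $\alpha=N$, $s=|G|$ and $T=1$. By (4), its ratio exceeds $\gamma$ when $\varepsilon$ is a small enough constant. $\square$

### 4.2. Explicit Coverage Penalties

A *coverage penalty* is given by a list of job sets $F$ with nonnegative weights. The penalty of $R$ is the total weight of the listed sets that meet $R$. Such a function is nondecreasing and submodular.

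A *unique game* is a bipartite graph with a permutation $\sigma_{uv}$ of $[K]=\{1,\dots,K\}$ on each edge $(u,v)$, where $u$ is on the left. A labeling $\lambda$ satisfies the edge if $\lambda(v)=\sigma_{uv}(\lambda(u))$. The Unique Games Conjecture [23] states that for every $\eta>0$ there is a $K$ for which the following two cases are NP-hard to distinguish:

* some labeling satisfies at least a $1-\eta$ fraction of the edges;
* no labeling satisfies more than an $\eta$ fraction of the edges.

A proof of the conjecture is given in the recent preprint [24]. We keep it as an explicit assumption.

For a function $f$ on a product probability space $\Omega^K$, let $\operatorname{Inf}_i(f)=\mathbb E[\operatorname{Var}_{x_i}f]$. Influences are convex in $f$, and they are at most 1 if $f$ takes values in $[0,1]$. Let $N_\zeta f(x)$ be the expected value of $f$ after each coordinate of $x$ is resampled independently with probability $\zeta$. For $[0,1]$-valued $f$, the Efron–Stein decomposition gives
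$$\sum_i\operatorname{Inf}_i(N_\zeta f)\le\max_{s\ge0}\,s(1-\zeta)^{2s}\le1/\zeta.\tag{6}$$

We need the "It Ain't Over Till It's Over" theorem [18, Theorem 4.9]. It is stated there for a prescribed mean. The form below follows by scaling $f$ down to mean exactly $\beta$.

**Lemma 6** ([18])**.** *For every finite probability space $(\Omega,\mu)$ with positive atoms and all $\varepsilon,\beta\in(0,1)$, there are $\delta,\tau>0$ such that the following holds for every $K$. Let $f:\Omega^K\to[0,1]$ have mean at least $\beta$ and all influences at most $\tau$. Draw $x$ from $\mu^K$, and let $S\subseteq[K]$ contain each coordinate independently with probability $1-\varepsilon$. Then*
$$\Pr_{x,S}\big[\,\mathbb E[f(z)\mid z_S=x_S]<\delta\,\big]\le\varepsilon.$$

**Theorem 5.** *Assume the Unique Games Conjecture. Let $\mathcal E$ be closed and let $1\le\gamma<\rho(\mathcal E)$. It is NP-hard to approximate $\mathcal E$ with coverage penalties within $\gamma$, even if the listed sets have size bounded by a constant depending on $\mathcal E$ and $\gamma$.*

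**Proof.** Take $(G,C)$, $\mu$, $B_l$, $\theta_l$, $c_l$ and $w_l$ from Lemma 3, and let $\Omega$ be the support of $\mu$. By (4), there is a rational $\varepsilon>0$ with
$$(1-3\varepsilon)\,c_L>\gamma\Big(1+\sum_lw_l(1-\theta_l+3\varepsilon)\Big).\tag{7}$$
Take $\delta,\tau$ from Lemma 6 with $\beta=1/(2|G|)$, where we may assume $\delta<1$. Choose an integer $M$ with $(1-\delta)^M\le\varepsilon$, and put
$$\zeta=\frac{\varepsilon}{M|G|},\qquad\eta=\min\Big\{\zeta,\ \frac{\varepsilon\zeta\tau^2}{4|G|}\Big\}.$$

For each level $l$, we need a random tuple $(\omega^j)_{j\in B_l}$ in which every $\omega^j$ has law $\mu$, and
$$\Pr[\,j\in\omega^j\text{ for all }j\in B_l\,]\ge\theta_l.\tag{8}$$
To obtain it, draw one uniform number $\xi\in[0,1]$. If $\xi\le\Pr_\mu[j\in\omega]$, draw $\omega^j$ from $\mu$ conditioned on containing $j$. Otherwise draw it from $\mu$ conditioned on not containing $j$.

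*Construction.* Take a unique game with parameter $\eta$ and label set $[K]$. The system is a disjoint union of copies of $(G,C)$, one for each right vertex $v$ and each $y\in\Omega^K$. Its jobs are the triples $(v,y,j)$ with $j\in G$. For $z\in\Omega^K$, define $z^{uv}$ by $(z^{uv})_{\sigma_{uv}(i)}=z_i$.

For each level $l$, generate a random job set $F_l$ as follows.

1. Choose a left vertex $u$ with probability proportional to its degree.
2. Independently for each $i\in[K]$, draw a tuple $(x^j_i)_{j\in B_l}$ as in (8). This gives a point $x^j\in\Omega^K$ for each $j\in B_l$.
3. Choose $S\subseteq[K]$, including each coordinate independently with probability $1-\varepsilon$.
4. For each $j\in B_l$, perform $M$ independent trials. In a trial, choose a random edge $(u,v)$ at $u$. Obtain $z$ from $x^j$ by resampling the coordinates outside $S$. Obtain $y$ from $z^{uv}$ by resampling each coordinate with probability $\zeta$. Put $(v,y,j)$ into $F_l$.

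Define
$$\pi(R)=\sum_lw_l\Pr[F_l\cap R\ne\emptyset].$$
This is a coverage penalty whose sets have size at most $M|G|$. Since $K$, $M$, $L$ and $|G|$ are constants, its list can be computed in polynomial time.

*Completeness.* Let $\lambda$ satisfy at least a $1-\eta$ fraction of the edges. In copy $(v,y)$, accept exactly the set $y_{\lambda(v)}$. The makespan is at most 1. All jobs of $F_l$ are accepted unless one of the following events occurs:

* some $j\in B_l$ is not in $x^j_{\lambda(u)}$;
* $\lambda(u)\notin S$;
* some trial chooses an unsatisfied edge;
* the last resampling in some trial resamples coordinate $\lambda(v)$.

Their probabilities are at most $1-\theta_l$, $\varepsilon$, $M|G|\eta$ and $M|G|\zeta$, respectively. Hence
$$Z^*\le1+\sum_lw_l(1-\theta_l+3\varepsilon).$$

*Soundness.* Suppose that no labeling satisfies more than an $\eta$ fraction of the edges. Let $R$ be any rejected set, and let $T=C(J\setminus R)$. Define
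$$f_{v,j}(y)=\mathbf 1\{(v,y,j)\in R\},\qquad h_{v,j}=N_\zeta f_{v,j},\qquad h_{u,j}(z)=\mathbb E_{(u,v)}\,h_{v,j}(z^{uv}),$$
where the last expectation is over a random edge at $u$. Call $u$ *bad* if $\operatorname{Inf}_i(h_{u,j})>\tau$ for some $i\in[K]$ and $j\in G$.

We first show that $\Pr[u\text{ is bad}]\le\varepsilon$. Label each bad $u$ with such an $i$. By convexity, $\operatorname{Inf}_{\sigma_{uv}(i)}(h_{v,j})\ge\tau/2$ for at least a $\tau/2$ fraction of the edges at $u$. Label each $v$ with a uniformly random coordinate among those that have influence at least $\tau/2$ on some $h_{v,j}$. By (6), there are at most $2|G|/(\zeta\tau)$ such coordinates. Label all other vertices arbitrarily. The expected fraction of satisfied edges is at least
$$\Pr[u\text{ is bad}]\cdot\frac{\zeta\tau^2}{4|G|}.$$
This is at most $\eta$, which proves the claim.

Now let $l$ be a level with $c_l>T$. Every copy of $B_l$ contains a rejected job, so $\sum_{j\in B_l}f_{v,j}\ge1$ everywhere. Thus for each $u$, some $j\in B_l$ has $\mathbb E\,h_{u,j}\ge1/|G|$. Fix a vertex $u$ that is not bad, together with this $j$.

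Given the outcomes of Steps 1–3, the trials for $j$ are independent. Each of them produces a rejected job with probability $\mathbb E[h_{u,j}(z)\mid z_S=x^j_S]$. The point $x^j$ has law $\mu^K$ and is independent of $S$. By Lemma 6, this probability is at least $\delta$, except on an event of probability at most $\varepsilon$. Outside that event, all $M$ trials miss $R$ with probability at most $\varepsilon$. Including the bad vertices, we get $\Pr[F_l\cap R\ne\emptyset]\ge1-3\varepsilon$.

Finally, $\sum_{l:\,c_l>T}w_l\ge c_L-T$. Therefore
$$T+\pi(R)\ge T+(1-3\varepsilon)(c_L-T)\ge(1-3\varepsilon)\,c_L.$$
By (7), a $\gamma$-approximation distinguishes the two cases. $\square$

### 4.3. The Thresholds

**Theorem 6.** *The following classes are closed and have the stated values of $\rho$. Hence Theorems 4 and 5 apply to every constant $\gamma$ with $1\le\gamma<\rho$.*

1. *Unrelated machines with release times, and also restricted assignment without release times, have $\rho=1/(1-W)$.*
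2. *Vector scheduling on one machine, with unbounded dimension and no release times, has $\rho=e/(e-1)$.*
3. *Scheduling on one machine with release times, where $C(A)$ is the optimal maximum flow time of $A$, has $\rho=\infty$.*

**Proof.** Disjoint unions are formed by using separate machines, separate coordinates, and well-separated time intervals, respectively. Fix $\theta\in(0,1)$.

*Part 1.* Suppose that $B$ is $(\theta,T)$-covered, and let $x_{ij}$ be the probability that the random schedule puts $j$ on machine $i$. Then $x$ uses only pairs with $r_{ij}+p_{ij}\le T$, and all its machine loads are at most $T$. The rounding in Step 3 of Algorithm 1 schedules $B$ with makespan at most $(1+1/\theta)T$. So $g(\theta)\le1+1/\theta$.

For the converse, take $m$ machines and one job of length 1 that can run anywhere. Give each machine $s=\lfloor(m-1)/\theta\rfloor$ jobs of length $1/m$ that can run only there. For large $m$ we have $s\ge m$.

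Choose a machine uniformly at random and let it process only the long job. Let each other machine process a uniformly random set of $m$ of its own jobs. The makespan is 1. The long job is always accepted, and each short job is accepted with probability $(m-1)/s\ge\theta$. Scheduling all the jobs takes time $1+s/m$, which tends to $1+1/\theta$ as $m\to\infty$. Thus $g(\theta)=1+1/\theta$ for both classes, and $a=W$ by (5).

*Part 2.* If $B$ is $(\theta,T)$-covered, then taking expectations gives $\theta\sum_{j\in B}p_{jh}\le T$ for each coordinate $h$. So $g(\theta)\le1/\theta$. A set of $s$ unit jobs in one coordinate is $(\theta,\lceil\theta s\rceil)$-covered. Letting $s\to\infty$ gives $g(\theta)=1/\theta$, and hence $a=1/e$.

*Part 3.* Choose an integer $s$ with $s/(s+1)\ge\theta$. At each of the times $0,s,\dots,(N-1)s$, release $s+1$ unit jobs. Rejecting one random job from each batch gives maximum flow time $s$, so the whole job set is $(\theta,s)$-covered. If all jobs are accepted, the last one to finish has flow time at least $N(s+1)-(N-1)s=N+s$. Since $N$ is arbitrary, $g(\theta)=\infty$, and hence $a=1$. $\square$

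In particular, Algorithm 1 and the $e/(e-1)$-approximation algorithm of [11] are optimal. The classes in Theorem 3 are not closed, but Lemma 5 applies to them directly.

**Theorem 7.** *In each part of Theorem 3, any constant ratio below the stated limit requires $2^{\Omega(n)}$ value queries for infinitely many $n$. In Part 2, this holds for every fixed set of machines in which all $\kappa$ types occur.*

**Proof.** *Part 1.* Take $m$ identical machines and $m+\alpha$ unit jobs in one coordinate, all released at time 0, where $\alpha=\varepsilon m$. Let $L=1$, $U_1=J$ and $c_1=2$. If fewer than $\alpha$ jobs are rejected, the makespan is at least 2. Put each job into $H$ independently with probability $2\varepsilon$. For large $m$, with probability at least $0.9$ we have $|H|\ge\alpha$, and then $C(J\setminus H)\le1$. Lemma 5 with $s=1$ and $\theta_1=1-2\varepsilon$ gives the ratio $2/(1+6\varepsilon)$.

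*Part 2.* Let $L=\nu$, $\theta_l=(1-1/\nu)^{l-1}$ and $c_l=1/\theta_l$ for $l\ge1$. Choose a large $N$ such that $\alpha=\varepsilon N$ and all $c_lN$ are integers. We create $\nu$ groups of jobs.

* Group 1 has $\alpha$ jobs with release time 1 and zero processing vector.
* Groups $l=2,\dots,\nu$ correspond to the $\kappa d$ pairs of a type and a resource. If that type has $m_l$ machines, group $l$ has $m_lc_lN+\alpha$ jobs, released at time 0. Each needs only that resource, for time $1/N$ on that type and time $c_\nu$ on any other type.

Let $U_l$ be the union of the first $l$ groups. Rejecting fewer than $\alpha$ jobs of group $l$ forces a makespan of at least $c_l$.

Put each job of group $l$ into $H$ independently with probability $1-\theta_l$. For large $N$, with probability at least $0.9$, every group $l\ge2$ has at most $m_lN+2\alpha$ jobs outside $H$. Spreading these evenly over the machines of their type gives makespan at most $T=1+2\varepsilon$.

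We have $\sum_lc_l(\theta_l-\theta_{l+1})=1$. Hence (3) gives
$$1+\sum_lw_l(1-\theta_l)=c_\nu\big(1-(1-1/\nu)^\nu\big).$$
As $\varepsilon\to0$, the ratio in Lemma 5 tends to $1/(1-(1-1/\nu)^\nu)$.

In both parts, $\alpha=\Theta(n)$ for fixed $\varepsilon$. $\square$

## 5. Conclusions

For a min–max problem closed under scaling and disjoint unions, the effect of a submodular penalty on the value-oracle ratio is determined by the profile $g$, which does not involve the penalty. On unrelated machines with release times, the resulting ratio $2.3102\ldots$ is attained in polynomial time. Under the Unique Games Conjecture, it cannot be improved even for coverage penalties unless P = NP.

Some questions remain. Our algorithms use the ellipsoid method, and it would be useful to attain the same ratios combinatorially. For vector jobs on many machines, we prove the ratio $2+\varepsilon$ and do not decide whether exactly 2 is attainable. Finally, Theorem 7 is a value-oracle bound. Identical machines are not closed under disjoint unions, so Theorem 5 does not apply to them, and we leave their threshold for explicit coverage penalties open.

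## References

1. Bartal, Y.; Leonardi, S.; Marchetti-Spaccamela, A.; Sgall, J.; Stougie, L. Multiprocessor scheduling with rejection. *SIAM J. Discret. Math.* **2000**, *13*, 64–78.
2. Zhang, L.; Lu, L.; Yuan, J. Single machine scheduling with release dates and rejection. *Eur. J. Oper. Res.* **2009**, *198*, 975–978.
3. Zhang, L.; Lu, L. Parallel-machine scheduling with release dates and rejection. *4OR* **2016**, *14*.
4. Lenstra, J.K.; Shmoys, D.B.; Tardos, É. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.* **1990**, *46*, 259–271.
5. Shmoys, D.B.; Tardos, É. An approximation algorithm for the generalized assignment problem. *Math. Program.* **1993**, *62*, 461–474.
6. Hoogeveen, H.; Skutella, M.; Woeginger, G.J. Preemptive scheduling with rejection. *Math. Program.* **2003**, *94*, 361–374.
7. Liu, X.; Li, W. Approximation algorithm for the single machine scheduling problem with release dates and submodular rejection penalty. *Mathematics* **2020**, *8*, 133.
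8. Liu, X.; Li, W. Approximation algorithms for the multiprocessor scheduling with submodular penalties. *Optim. Lett.* **2021**, *15*, 2165–2180.
9. Wang, W.; Liu, X. A combinatorial 2-approximation algorithm for the parallel-machine scheduling with release times and submodular penalties. *Mathematics* **2022**, *10*, 61.
10. Zheng, H.; Gao, S.; Liu, W.; Wu, W.; Du, D.-Z.; Hou, B. Approximation algorithm for the parallel-machine scheduling problem with release dates and submodular rejection penalties. *J. Comb. Optim.* **2022**, *44*, 343–353.
11. Liu, X.; Li, W.; Zhu, Y. Single machine vector scheduling with general penalties. *Mathematics* **2021**, *9*, 1965.
12. Li, Y.; Du, D.; Xiu, N.; Xu, D. Improved approximation algorithms for the facility location problems with linear/submodular penalties. *Algorithmica* **2015**, *73*, 460–482.
13. Chekuri, C.; Khanna, S. On multidimensional packing problems. *SIAM J. Comput.* **2004**, *33*, 837–851.
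14. Bonifaci, V.; Wiese, A. Scheduling unrelated machines of few different types. arXiv:1205.0974, 2012.
15. Svitkina, Z.; Fleischer, L. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM J. Comput.* **2011**, *40*, 1715–1737.
16. Bansal, N.; Khot, S. Optimal long code test with one free bit. In *Proceedings of FOCS*, 2009.
17. Svensson, O. Hardness of vertex deletion and project scheduling. *Theory Comput.* **2013**, *9*, 759–781.
18. Mossel, E.; O'Donnell, R.; Oleszkiewicz, K. Noise stability of functions with low influences: Invariance and optimality. *Ann. Math.* **2010**, *171*, 295–341; arXiv:math/0503503.
19. Raghavendra, P. Optimal algorithms and inapproximability results for every CSP? In *Proceedings of STOC*, 2008.
20. Ene, A.; Vondrák, J.; Wu, Y. Local distribution and the symmetry gap: Approximability of multiway partitioning problems. In *Proceedings of SODA*, 2013.
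21. Lovász, L. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*; Springer: Berlin, Germany, 1983; pp. 235–257.
22. Grötschel, M.; Lovász, L.; Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*; Springer: Berlin, Germany, 1988.
23. Khot, S. On the power of unique 2-prover 1-round games. In *Proceedings of STOC*, 2002.
24. OpenAI. The Unique Games Theorem. Preprint, 23 September 2026, github.com/openai/math.
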